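# Without Parameter Sharing, DAGGER Is Always Stable but Can Be Exponentially Slow

Claude

*Autonomous unpublished manuscript*

***Abstract*—On-policy imitation learning algorithms such as DAGGER are stable when a constant $\lambda$, which compares the sensitivity of the dynamics with the curvature of the loss, is below one. Above one they can be unstable. We ask whether this is caused by the dynamics or by the use of the same parameters at different time steps. We show that if each of the $T$ steps has its own parameters, then in the infinite sample case follow-the-leader has finite total dynamic regret for every $\lambda$. We determine the worst case of this total up to factors depending only on $\lambda$. It becomes exponential in $T$ beyond $\lambda=1/2$, changes form again at $\lambda=e/2$, and has no transition at $\lambda=1$. For every $\lambda>1$ we also find the exact order of the number of iterations needed to stabilize. Online gradient descent and a reweighted form of DAGGER have total dynamic regret at most linear in $T$.**

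## I. Introduction

On-policy imitation learning trains a policy on the states that the policy itself visits, so each update changes the next learning problem. Cheng and Boots [4] showed that DAGGER [16], a follow-the-leader algorithm, converges if a stability constant $\lambda$ is below one and can diverge if $\lambda>1$. Lee et al. [12, 13] proposed dynamic regret as the measure of stability. They proved sublinear rates for follow-the-leader when $\lambda<1$, and for online gradient descent under a stronger condition that was later relaxed to $\lambda<1$ [5]. The same threshold governs performative prediction [14], where finding a stable point is PPAD-hard just above it [2].

These bounds do not use the order of events within a trajectory. In the divergent example of [4], one parameter sets both the first and the second control, so fitting the second step changes the data on which it was fitted. This loop disappears if each step has its own parameters. Such policies are standard. Forward training [15] fits them one step at a time, and they are central to the known advantages of interaction over behavior cloning [8]. Is DAGGER stable on these policies, and what does it pay in dynamic regret?

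Uniform averaging is known to cause exponential delays in other layered problems, including Q-learning [10] and the elimination of dominated actions [17]. We are not aware of such a bound for the dynamic regret of DAGGER. We obtain matching upper and lower bounds by showing that its error moves along the trajectory as a traveling front in logarithmic time. For integer $\lambda\ge2$, the speed of this front is the shortest-path constant of Devroye and Janson [7]. Its logarithmic delay is of the type found by Bramson [3] (see also [1]), and the transition at $e/2$ resembles the freezing transition of [6]. Comparison with a process killed at a barrier is a technique from that literature [1, 9].

This paper makes three contributions.

1) We prove that without parameter sharing follow-the-leader is stable for every $\lambda$, and we find the exact order in $T$ of its worst-case total dynamic regret.
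2) For $\lambda>1$, we find the exact order of the number of iterations before its average dynamic regret becomes small.
3) We show that online gradient descent, or a reweighting of the aggregated data, reduces the total to $O(T)$.

## II. Preliminaries

Consider a Markov decision process with a fixed initial distribution, states $s_t$, and $T\ge2$ controls per trajectory. A parameter consists of blocks,

$$\theta=(\theta^{(1)},\dots,\theta^{(T)})\in\Theta=\Theta^{(1)}\times\dots\times\Theta^{(T)},$$

and the policy $\pi_\theta$ uses only $\theta^{(t)}$ at step $t$. Each $\Theta^{(t)}$ is a compact convex set with nonempty interior in a Euclidean space. Norms are Euclidean, and $\Theta$ has diameter at most $D$.

Given an expert $\pi^*$, the loss of an evaluation parameter $z$ on the trajectories generated by $\theta$ is

$$f_\theta(z)=\mathbb E_{p(\tau;\pi_\theta)}\sum_{t=1}^T\ell_t\big(\pi_{z^{(t)}}(s_t),\pi^*(s_t)\big).$$

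The expectation of the $t$th term depends only on $z^{(t)}$ and $\theta^{(1)},\dots,\theta^{(t-1)}$. We call $\theta$ *stable* if it minimizes $f_\theta$ over $\Theta$. At iteration $n$ an algorithm rolls out $\theta_n$ and observes $f_n:=f_{\theta_n}$ exactly.

Let $P_t$ set all blocks after the $t$th to zero, so that $P_0=0$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive factors that depend only on the constant $\lambda$ defined in Section V.

## III. Algorithms

Each algorithm starts from an arbitrary $\theta_1\in\Theta$ and updates all blocks at every iteration.

### A. Follow-The-Leader

DAGGER fits the next policy to all data collected so far:

$$\theta_{n+1}=\arg\min_{z\in\Theta}\sum_{m=1}^nf_m(z).$$

The *reweighted* version multiplies $f_m$ by $\binom{m+p-2}{p-1}$, where $p=4T$. The newest loss then has a share $p/(n+p-1)$ of the total weight. We borrow this form of weighting from Jin et al. [10].

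### B. Online Gradient Descent

With stepsize $\eta$, the next parameter is the Euclidean projection of $\theta_n-\eta\nabla f_n(\theta_n)$ onto $\Theta$.

## IV. Dynamic Regret

Let $\theta_n^*$ minimize $f_n$ over $\Theta$, and let $r_n=f_n(\theta_n)-f_n(\theta_n^*)$. Following [12], the dynamic regret after $N$ iterations is $\sum_{n\le N}r_n$, and an algorithm is stable if $r_n\to0$.

We will see that this sum is bounded in $N$, so the question is how large it becomes. The term $r_1$ does not depend on the algorithm, and we define

$$\mathcal R(\lambda,T):=\sup\frac1{\alpha D^2}\sum_{n=2}^\infty r_n .$$

Here the iterates are those of follow-the-leader. The supremum is over all initial parameters and all problems of horizon $T$ that satisfy Assumptions 5.1 and 5.3 below with $\beta/\alpha=\lambda$.

## V. Guarantees

We use the assumptions of [12]. The second is needed only in Section V-B.

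*Assumption 5.1 (Strong Convexity):* Each $f_\theta$ is differentiable and $\alpha$-strongly convex on $\Theta$.

*Assumption 5.2 (Smoothness and Bounded Gradient):* Each $\nabla f_\theta$ is $\gamma$-Lipschitz and has norm at most $G$ on $\Theta$.

*Assumption 5.3 (Dynamics Regularity):* For all $\theta,\theta',z\in\Theta$,

$$\|\nabla f_\theta(z)-\nabla f_{\theta'}(z)\|\le\beta\|\theta-\theta'\|.$$

The stability constant is $\lambda:=\beta/\alpha>0$. Our first lemma says that errors travel only forward along the trajectory.

*Lemma 5.4:* There is a unique stable parameter $\theta^\circ$. Write $\delta_{t,n}=\|P_t(\theta_n-\theta^\circ)\|$ and $\delta_n=\delta_{T,n}$. Then

$$\|P_t(\nabla f_n(\theta^\circ)-\nabla f_{\theta^\circ}(\theta^\circ))\|\le\beta\,\delta_{t-1,n}.\tag{1}$$

If $z$ minimizes a convex combination $\bar f=\sum_m\nu_mf_m$ over $\Theta$, then

$$\|P_t(z-\theta^\circ)\|\le\lambda\sum_m\nu_m\delta_{t-1,m}.\tag{2}$$

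*Proof:* Block $t$ of a stable parameter must minimize a strongly convex function determined by the earlier blocks. This gives existence and uniqueness by induction, as in forward training.

The left side of (1) is unchanged if blocks $t,\dots,T$ of $\theta_n$ are replaced by those of $\theta^\circ$. Assumption 5.3 then gives (1).

Let $v=P_t(z-\theta^\circ)$. Both $z-v$ and $\theta^\circ+v$ lie in $\Theta$, so optimality gives $\langle\nabla\bar f(z),v\rangle\le0\le\langle\nabla f_{\theta^\circ}(\theta^\circ),v\rangle$. Since $\bar f$ is strongly convex and separates over blocks,

$$\alpha\|v\|^2\le\langle\nabla\bar f(z)-\nabla\bar f(\theta^\circ),v\rangle\le\langle\nabla f_{\theta^\circ}(\theta^\circ)-\nabla\bar f(\theta^\circ),v\rangle .$$

Applying (1) proves (2). ∎

### A. Follow-The-Leader

For $\lambda>1$, let $c>1$ be the unique solution of $\lambda c=e^{c-1}$, and put

$$a=c-1,\qquad N_T=e^{cT}\,T^{-3c/(2a)}.$$

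The constant $c$ increases with $\lambda$ and equals $2$ at $\lambda=e/2$.

*Theorem 5.5:* For every $\lambda>0$, follow-the-leader converges to $\theta^\circ$, and

$$\mathcal R(\lambda,T)\asymp\begin{cases}1,&\lambda<1/2,\\ T,&\lambda=1/2,\\ (2\lambda)^{2T}\,T^{-1/2},&1/2<\lambda<e/2,\\ e^{2T}\,T^{-3/2},&\lambda=e/2,\\ N_T,&\lambda>e/2.\end{cases}$$

Bounded regret in the first case is known from [12]. As examples of the other cases, the order is $4^T/\sqrt T$ at $\lambda=1$ and about $14.6^T/T^{2.39}$ at $\lambda=2$.

*Theorem 5.6:* Let $\lambda>1$. On every problem and for all $N$, follow-the-leader satisfies

$$\frac1N\sum_{n=2}^Nr_n\lesssim\alpha D^2\left(\frac{N_T}N\right)^{a/c}.$$

Conversely, for all sufficiently large $T$ there is a problem on which $\delta_n\gtrsim D$ for all $n\le N_T$, and on which $\frac1N\sum_{n=2}^Nr_n\gtrsim\alpha D^2$ at some $N\asymp N_T$.

We prove four lemmas for the upper bounds and then turn to the hard problem. We use Hardy's inequality: the map from a sequence to its running averages has norm at most $2$ on $\ell^2$, and so does its adjoint.

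*Lemma 5.7:* Follow-the-leader satisfies $\sum_{n=2}^Nr_n\le\frac92\alpha\lambda^2\sum_{n=1}^N\delta_n^2$.

*Proof:* We begin as in [4]. The point $\theta_{n+1}$ minimizes $\bar f=\frac1n\sum_{m\le n}f_m$. Its optimality condition and the strong convexity of $f_{n+1}$ give

$$r_{n+1}\le\frac{\|\nabla f_{n+1}(\theta_{n+1})-\nabla\bar f(\theta_{n+1})\|^2}{2\alpha}\le\frac{\alpha\lambda^2}2\Big(\delta_{n+1}+\frac1n\sum_{m\le n}\delta_m\Big)^2 .$$

Now sum, using the triangle inequality in $\ell^2$ and Hardy's inequality. ∎

*Lemma 5.8:* For $s\ge0$, define $V_0=0$ and

$$V_t(s)=\min\Big\{e^s,\ \lambda\Big(1+\int_0^sV_{t-1}\Big)\Big\}.$$

Let $h_n=\sum_{i=1}^{n-1}1/i$ and $I_T=\int_0^\infty V_T(s)^2e^{-s}ds$. Then

$$\delta_{n+1}\le D\,V_T(h_n)/n,\qquad\sum_{n\ge2}\delta_n^2\le eD^2I_T .$$

*Proof:* Put $v_t(n)=n\delta_{t,n+1}/D$. By (2) and the diameter bound,

$$v_t(n)\le\min\Big\{n,\ \lambda\Big(1+\sum_{i=1}^{n-1}\frac{v_{t-1}(i)}i\Big)\Big\}.$$

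Each $V_t$ is nondecreasing, $h_{i+1}-h_i=1/i$, and $n\le e^{h_n}$. Induction on $t$ therefore gives $v_t(n)\le V_t(h_n)$. Since $h_{n+1}\le1+\ln n$, we also have $V_T(h_n)^2/n^2\le e\int_{h_n}^{h_{n+1}}V_T(s)^2e^{-s}ds$. Summing finishes the proof. ∎

To study this recursion, let $X$ be a standard exponential variable. Let $S_i$ be a random walk from zero whose steps are distributed as $1-X$, with mean zero and variance one. Define

$$Kg(x)=\int_{-\infty}^{x+1}e^{z-x-1}g(z)\,dz,\qquad Qg(x)=\int_0^{x+1}e^{z-x-1}g(z)\,dz,$$

where $Q$ acts on functions on $[0,\infty)$. Then $Q^ig(x)=\mathbb E[g(x+S_i);\ \min_{j\le i}(x+S_j)\ge0]$.

We use one estimate of Kozlov [11]. For any random walk with centered steps of finite positive variance, there is a constant $C$ such that

$$\mathbb P\Big(\min_{j\le i}(x+S_j)\ge0\Big)\le\frac{C(1+x)}{\sqrt{i+1}}\qquad(x\ge0,\ i\ge0).\tag{3}$$

The following is a standard consequence.

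*Lemma 5.9:* For $g\ge0$, let $M(g)=\int_0^\infty(1+z)g(z)\,dz$. For $i\ge1$,

$$Q^ig(x)\lesssim\frac{(1+x)M(g)}{i^{3/2}},\qquad\|Q^ig\|_1\lesssim\frac{M(g)}{i^{1/2}},\qquad\|Q^ig\|_2\lesssim\frac{M(g)}{i^{3/4}} .$$

*Proof:* Let $q_i(x,z)$ be the kernel of $Q^i$. Applying (3) to the walk and to its reversal gives $\int q_i\,dz\lesssim(1+x)/\sqrt i$ and $\int q_i\,dx\lesssim(1+z)/\sqrt i$. The latter proves the $L^1$ bound.

The kernel is also at most the density of $S_i$, which is $O(i^{-1/2})$ by Stirling's formula. Splitting the steps into three nearly equal groups and using one of these estimates on each gives

$$q_i(x,z)\lesssim\min\{1,(1+x)/\sqrt i\}\,(1+z)/i .$$

For $i\le2$ this is immediate from $q_i\le1$. The pointwise bound follows, as does $\|Q^ig\|_\infty\lesssim M(g)/i$. Finally, use $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$. ∎

When $\lambda>1$, the relation $\lambda c=e^a$ and a change of variables show, for bounded $w$ and any real $s_0$, that

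$$y(x)=e^{ax}w(s_0+cx)\quad\Longrightarrow\quad Ky(x)=e^{ax}\lambda\,\mathbb E\,w(s_0+c+cx-X).\tag{4}$$

Put $L_k=\frac3{2a}\ln k$, so that $\ln N_T=c(T-L_T)$.

*Lemma 5.10:* Let $\lambda>1$. Set $w_t(s)=e^{-s}V_t(s)$ for $s\ge0$ and $w_t(s)=1$ for $s<0$. On $x\ge0$, the function $\phi(x)=e^{ax}w_T(\ln N_T+cx)$ satisfies

$$\phi(x)\lesssim1+x,\qquad\int_0^\infty\phi^2\lesssim T^{3/2}.$$

*Proof:* For all real $s$ we have $w_t(s)=\min\{1,\lambda\mathbb Ew_{t-1}(s-X)\}$. Let $y_t(x)=e^{ax}w_t(ct+cx)$. By (4),

$$y_t(x)=\min\{e^{ax},Ky_{t-1}(x)\},\qquad y_0(x)=e^{ax}\mathbf 1_{x<0}.$$

Fix $k\ge2$. For $x\ge0$, put $g_j(x)=y_j(x-L_k)$ and $\sigma(x)=e^{-x}$. Every $y_j$ is at most $k^{-3/2}$ to the left of $-L_k$, so $g_j\le Qg_{j-1}+k^{-3/2}\sigma$. Hence, for $0\le j<k$,

$$g_k\le Q^{k-j}g_j+\rho_k,\qquad\rho_k:=k^{-3/2}\sum_{i=0}^{k-1}Q^i\sigma.\tag{5}$$

Lemma 5.9 gives $\rho_k(x)\lesssim(1+x)k^{-3/2}$, $\|\rho_k\|_1\lesssim k^{-1}$ and $\|\rho_k\|_2\lesssim k^{-5/4}$.

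First take $j=0$ in (5). Since $M(g_0)\lesssim\ln k$, we obtain, for every $k\ge2$,

$$\sup_{z\le1}y_k(z)\lesssim k^{-3/2}\ln^2k,\qquad\int_{\mathbb R}y_k\lesssim k^{-1/2}\ln k.\tag{6}$$

To remove the logarithms, consider $\mu_k=\int_0^\infty z\,y_k(z)\,dz$. The quantity $\mathbb E(z-1+X)_+$ equals $z$ for $z\ge1$ and $e^{z-1}$ for $z<1$. Thus $y_{k+1}\le Ky_k$ implies

$$\mu_{k+1}\le\int_{\mathbb R}y_k(z)\,\mathbb E(z-1+X)_+\,dz\le\mu_k+\sup_{z\le1}y_k(z).$$

The suprema are summable by (6), and $\mu_0=0$, so $\sup_k\mu_k\lesssim1$.

Now take $k=T$ and $j=\lfloor T/2\rfloor$ in (5). By (6), or by $\int y_1\le1/a$ if $j=1$,

$$M(g_j)\le\mu_j+(1+L_T)\int_{\mathbb R}y_j\lesssim1 .$$

Lemma 5.9 gives $g_T(x)\lesssim(1+x)T^{-3/2}$ and $\|g_T\|_2\lesssim T^{-3/4}$. The claims follow because $\phi=T^{3/2}g_T$. ∎

All of our lower bounds come from one linear system.

*Definition 5.11 (Chain):* States are real, controls are pairs $(u_t,u_t')$, and

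$$s_1=0,\qquad s_{t+1}=u_t-u_t'.$$

The expert plays $(\lambda s_t,\lambda s_t)$, which returns the state to zero in one step. The learner plays $(\theta^{(t)},0)$ with $\theta^{(t)}\in[0,d_t]$. The instantaneous loss is $\alpha/2$ times the squared distance between the controls. We start at $\theta_1=(d_1,\dots,d_T)$ and, unless stated otherwise, take

$$d_t=\frac1{2\min\{t,T+1-t\}}.$$

Since $\sum_td_t^2<1$, we may take $D=1$. With the convention $\theta^{(0)}=0$, the loss $f_\theta(z)$ is $\frac\alpha2\sum_t(z^{(t)}-\lambda\theta^{(t-1)})^2$ plus a term independent of $z$. The three assumptions hold with $\gamma=\alpha$, $G=\alpha(1+\lambda)$ and $\beta=\alpha\lambda$. The stable parameter is $\theta^\circ=0$, and it has zero loss. Follow-the-leader becomes

$$\theta_{n+1}^{(t)}=\min\Big\{d_t,\ \frac\lambda n\sum_{m\le n}\theta_m^{(t-1)}\Big\}.\tag{7}$$

By induction on $t$, each block is nonincreasing in $n$. Let $W_t(s)=\theta^{(t)}_{\lfloor e^s\rfloor+1}$ for real $s$. The average of $x\mapsto\theta^{(t-1)}_{\lfloor x\rfloor+1}$ over $[0,e^s]$ is $\mathbb EW_{t-1}(s-X)$, and it is nonincreasing in $s$. Therefore, for $t\ge2$,

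$$W_t(s)\ge\min\{d_t,\ \lambda\mathbb EW_{t-1}(s-X)\},\qquad\sum_{n\ge2}(\theta_n^{(t)})^2=\int_0^\infty W_t(s)^2e^s\,ds.\tag{8}$$

For $s\ge0$, the expectation in (8) equals $e^{-s}\big(d_{t-1}+\int_0^se^zW_{t-1}(z)\,dz\big)$.

*Lemma 5.12:* On the chain, with any widths $d_t$ and any initial parameter, for $2\le n<N$,

$$\theta_n^{(t)}-\theta_N^{(t)}\le\sum_{m=n}^{N-1}\frac{|\theta_m^{(t)}-\theta_m^{*(t)}|}m.\tag{9}$$

Moreover, $\sum_{n\ge2}r_n\ge\frac\alpha8\sum_{n\ge2}\|\theta_n\|^2$.

*Proof:* We have $\theta_m^{*(t)}=\min\{d_t,\lambda\theta_m^{(t-1)}\}$. For $m\ge2$, concavity of $\min\{d_t,\cdot\}$ in (7) gives

$$\theta_{m+1}^{(t)}\ge(1-1/m)\,\theta_m^{(t)}+\theta_m^{*(t)}/m .$$

Summing proves (9). Each block tends to zero, by (7) and induction on $t$. Let $N\to\infty$, apply the adjoint Hardy inequality, and use $r_m\ge\frac\alpha2\|\theta_m-\theta_m^*\|^2$. ∎

*Lemma 5.13:* Let $b>1$ satisfy $\lambda b\le e^{b-1}$. Define the truncated Abel polynomials $A_0=1$ and $A_k(s)=(s-bk)_+s^{k-1}/k!$. There is $\varepsilon>0$, depending only on $\lambda$ and $b$, such that on the chain

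$$W_{k+2}(s)\ge\varepsilon\lambda^ke^{-s}A_k(s)\qquad(s\ge0,\ 0\le k\le T-2).$$

*Proof:* For $k\ge1$ and $s=bk+x$ with $x\ge0$, the bounds $k!\ge\sqrt k(k/e)^k$ and $s^k\le(bk)^ke^{x/b}$ give

$$\lambda^ke^{-s}A_k(s)\le k^{-3/2}\,x\,e^{-(1-1/b)x}.$$

Since $d_{k+2}\ge1/(2k+4)$, for small $\varepsilon$ the claimed lower bound never exceeds $d_{k+2}$. The case $k=0$ follows from (8) if also $\varepsilon\le\min\{1/4,\lambda/2\}$. On $(bk,\infty)$ we have $A_k'=A_{k-1}$, so $\int_0^sA_{k-1}\ge A_k(s)$. With (8), this gives the inductive step. ∎

*Lemma 5.14:* If $\lambda>1$ and $T$ is sufficiently large, then on the chain $\theta_n^{(T)}\gtrsim1$ for all $n\le\lceil N_T\rceil$.

*Proof:* For $x\ge0$, put $Y_t(x)=e^{ax}W_t(c(t-L_T+x))$. Then $Y_T(1)=e^aW_T(\ln N_T+c)$, so by monotonicity it suffices to prove $Y_T(1)\gtrsim1$. By (4) and (8),

$$Y_t(x)\ge\min\{d_te^{ax},\ QY_{t-1}(x)\}.\tag{10}$$

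We start from the middle of the trajectory. Let $k=\lfloor T/2\rfloor$, $j=k+2$ and $i=T-j$. Define $Z(u)=0$ for $u\le0$, and otherwise

$$Z(u)=\frac{u(k+u)^{k-1}e^{-k-u}}{k!}.$$

Set $g(x)=T^{3/2}Z(x+2-L_T)$. Lemma 5.13 with $b=c$ shows that $Y_j\ge\varepsilon g$ for all $\varepsilon$ below a constant depending only on $\lambda$. For $u\ge0$, Stirling's formula gives

$$\frac{u\,e^{-u^2/(2k)}}{(k+u)\sqrt k}\lesssim Z(u)\lesssim\frac u{k^{3/2}}.\tag{11}$$

In particular, $g(x)\le C_1(1+x)$ once $L_T\ge2$.

Next we show that $Q^ig(1)\gtrsim1$. Let $B_m$ equal $1+S_m$ if the walk $1+S$ stays nonnegative through time $m$, and zero otherwise. The steps are centered, so $\mathbb EB_m\ge1$. By (3),

$$\mathbb EB_{m+1}^2\le\mathbb EB_m^2+O\big((m+1)^{-1/2}\big),$$

and hence $\mathbb EB_i^2\lesssim\sqrt i$. For $\kappa\in(0,1)$, the event $B_i<\kappa\sqrt i$ contributes $O(\kappa)$ to $\mathbb EB_i$ by (3). The event $B_i>\sqrt i/\kappa$ contributes $O(\kappa)$ by the second moment bound. For a small absolute constant $\kappa$, it follows that

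$$\mathbb P\big(\kappa\sqrt i\le B_i\le\sqrt i/\kappa\big)\ge\frac\kappa{2\sqrt i}.$$

For large $T$, (11) gives $g\gtrsim\sqrt T$ on this interval. Thus $Q^ig(1)\ge c_0$ for some $c_0>0$ independent of $T$.

It remains to account for the minimum in (10). Set $U_j=\varepsilon g$, and for $t>j$ define

$$U_t=\min\{d_te^{ax},QU_{t-1}\},\qquad\Delta_t=QU_{t-1}-U_t .$$

Then $Y_t\ge U_t$. Direct integration shows that $Q$ fixes the function $1+x$, so

$$0\le\Delta_t(x)\le QU_{t-1}(x)\le\varepsilon C_1(1+x)\le\varepsilon C_2e^{ax/2}.$$

Write $l=T+1-t$, so that $d_t\ge1/(2l)$. If $\Delta_t(x)>0$, then $e^{ax/2}<2\varepsilon C_2l$. Choose $\varepsilon\le1/(2C_2)$. Then $\Delta_t$ vanishes unless $l>1/(2\varepsilon C_2)$. In that case $l\ge2$ and $\Delta_t$ is supported in $[0,\frac2a\ln l]$, so $M(\Delta_t)\lesssim\varepsilon\ln^3l$. By Lemma 5.9,

$$U_T(1)=\varepsilon Q^ig(1)-\sum_{t=j+1}^TQ^{T-t}\Delta_t(1)\ge\varepsilon\Big(c_0-C_3\sum_{l>1/(2\varepsilon C_2)}\frac{\ln^3l}{l^{3/2}}\Big).$$

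The constants $C_1,C_2,C_3$ depend only on $\lambda$. The last sum is the tail of a convergent series, so a small $\varepsilon=\varepsilon(\lambda)$ gives $U_T(1)\ge\varepsilon c_0/2$. ∎

*Proof of Theorem 5.5:* Lemmas 5.7 and 5.8 give $\mathcal R(\lambda,T)\lesssim1+I_T$. Dropping the first argument of the minimum that defines $V_t$ yields $V_T(s)\le\lambda\sum_{k<T}(\lambda s)^k/k!$. Therefore

$$I_T\le\lambda^2\sum_{j,k<T}\lambda^{j+k}\binom{j+k}j\le\lambda^2\sum_{m=0}^{2T-2}(2\lambda)^m .$$

This is finite, so $\delta_n\to0$ for every $\lambda$. It also gives the upper bounds for $\lambda\le1/2$. For $\lambda>1/2$, Minkowski's inequality gives

$$I_T^{1/2}\le\lambda\sum_{k<T}\lambda^k\binom{2k}k^{1/2}\lesssim(2\lambda)^TT^{-1/4},$$

which is the third upper bound. For $\lambda\ge e/2$, split the integral at $\ln N_T$ and use $w_T\le1$:

$$I_T\le N_T+cN_T\int_0^\infty e^{(2-c)x}\phi(x)^2\,dx .$$

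By Lemma 5.10, this is $\lesssim N_T$ if $c>2$. If $c=2$, it is $\lesssim N_TT^{3/2}=e^{2T}T^{-3/2}$.

For the lower bounds, Lemma 5.12 reduces the task to bounding $\sum_{n\ge2}\|\theta_n\|^2$ on the chain. Since $\theta_2^{(2)}\ge\min\{1/4,\lambda/2\}$, this sum is always $\gtrsim1$. This settles $\lambda<1/2$ and lets us assume that $T$ is large in the other cases.

For $\lambda=1/2$, use the widths $d_t=T^{-1/2}$. Induction in (8) gives, for $t\ge2$ and $s\ge0$,

$$W_t(s)\ge\frac{e^{-s}}{2\sqrt T}\sum_{k\le t-2}\frac{(s/2)^k}{k!}.$$

If $t\ge T/2+1$ and $s\le T/2$, Markov's inequality for a Poisson variable of mean $s/2$ shows that the right side is at least $e^{-s/2}/(4\sqrt T)$. Each of these $\lfloor T/2\rfloor$ blocks thus contributes at least $1/32$ to the sum.

For $1/2<\lambda\le e/2$, apply Lemma 5.13 with $k=T-2$. If $\Gamma$ has the gamma distribution of shape $2k+1$, then

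$$\sum_{n\ge2}(\theta_n^{(T)})^2\ge\varepsilon^2\lambda^{2k}\binom{2k}k\,\mathbb E\big[(1-bk/\Gamma)_+^2\big].$$

When $\lambda<e/2$ we can choose $b<2$, and the expectation tends to $(1-b/2)^2>0$. When $\lambda=e/2$ we choose $b=2$, and the expectation is $\gtrsim1/k$ by the central limit theorem. Both lower bounds follow from $\binom{2k}k\asymp4^k/\sqrt k$.

For $\lambda>e/2$, Lemma 5.14 shows that the sum is $\gtrsim N_T$. ∎

*Proof of Theorem 5.6:* Lemma 5.8 gives $\delta_{n+1}\le eD\,w_T(h_n)$. Lemma 5.10 gives $w_T(\ln N_T+cx)\lesssim e^{-ax/2}$ for $x\ge0$. Since $h_n\ge\ln n$ and $\delta_{n+1}\le D$,

$$\delta_{n+1}^2\lesssim D^2(N_T/n)^{a/c}\qquad(n\ge1).\tag{12}$$

We have $a/c<1$ and $N_T\gtrsim1$. Summing (12) and applying Lemma 5.7 proves the upper bound.

On the chain, Lemma 5.14 gives the claim about $\delta_n$. It also gives $\theta_n^{(T)}\ge2c_1$ at $n=\lceil N_T\rceil$, for some $c_1=c_1(\lambda)>0$. By (12), $\theta_N^{(T)}\le c_1$ at $N=\lceil CN_T\rceil$ if $C=C(\lambda)$ is large. The Cauchy–Schwarz inequality in (9) now yields

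$$c_1^2\le\Big(\sum_{m\ge n}\frac1{m^2}\Big)\frac2\alpha\sum_{m=2}^Nr_m .$$

Hence $\sum_{m=2}^Nr_m\gtrsim\alpha N$. ∎

### B. Online Gradient Descent

The exponential cost disappears when old losses are forgotten quickly enough. One argument covers both gradient descent and reweighting, and neither algorithm needs to know $\lambda$.

*Theorem 5.15:* Under Assumptions 5.1–5.3, for every $\lambda>0$, online gradient descent with $\eta=1/\gamma$ satisfies $\sum_{n\ge1}r_n\lesssim GDT\gamma/\alpha$. Reweighted follow-the-leader satisfies $\sum_{n\ge1}r_n\lesssim GDT$.

*Lemma 5.16:* Suppose that nonnegative numbers $z_{t,n}$ satisfy $z_{0,n}=0$, $z_{t,1}\le D$, and

$$z_{t,n+1}\le(1-\eta_n)z_{t,n}+\eta_n\lambda z_{t-1,n},\qquad\eta_n\in[0,1].$$

Then $z_{t,n}\le D\Lambda^t\exp(-\frac12\sum_{m<n}\eta_m)$, where $\Lambda=\max\{2,2\lambda\}$.

*Proof:* The quantity $\max_t\Lambda^{-t}z_{t,n}$ is initially at most $D$. Since $\lambda/\Lambda\le1/2$, step $n$ multiplies it by at most $1-\eta_n/2$. ∎

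*Proof of Theorem 5.15:* By (2), $r_n\le G\|\theta_n-\theta_n^*\|\le G(1+\lambda)\delta_n$. It therefore suffices to bound $\sum_n\delta_n$.

Let $\psi=\alpha/\gamma$. The projected gradient step for $f_n$ acts on each block separately and is $(1-\psi)$-Lipschitz. The corresponding step for $f_{\theta^\circ}$ fixes $\theta^\circ$. With (1), this gives

$$\delta_{t,n+1}\le(1-\psi)\delta_{t,n}+\psi\lambda\delta_{t-1,n}.$$

Lemma 5.16 yields $\delta_n\le D\min\{1,\Lambda^Te^{-\psi(n-1)/2}\}$, whose sum is $\lesssim DT/\psi$.

For the reweighted algorithm, let $z_{t,n}$ be the weighted average of $\delta_{t,1},\dots,\delta_{t,n}$. By (2), Lemma 5.16 applies with $\eta_n=p/(n+p)$. Here $\sum_{m<n}\eta_m\ge p\ln\frac{n+p}{p+1}$ and $p=4T$, so

$$\delta_{n+1}\le\lambda z_{T-1,n}\le D(n_0/n)^{2T},\qquad n_0=\sqrt\Lambda\,(4T+1).$$

Thus $\delta_{n+1}\le D\min\{1,(n_0/n)^2\}$, whose sum is $\lesssim DT$. ∎

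## VI. Discussion and Future Work

Under these assumptions, sensitive dynamics alone cannot make follow-the-leader unstable. Parameters must also be coupled across time steps. Removing the coupling, however, can leave a transient that is exponentially long in the horizon. This happens on a linear system with perfectly conditioned losses and an expert that recovers in one step.

The exponential cost does not require a specially chosen initial parameter. With probability at least $1/2$, a uniformly random $\theta_1$ on the chain dominates $(d_1,\dots,d_T)/(2T)$. The update (7) is monotone, and $\min\{d,\kappa x\}\ge\kappa\min\{d,x\}$ for $0\le\kappa\le1$. By Lemma 5.12, the lower bounds of Theorem 5.5 then lose at most a factor $4T^2$.

The results add to the case made in [12] for dynamic regret. The static regret of follow-the-leader is $O((G^2/\alpha)\log N)$ [4]. At the time $N\asymp N_T$ in Theorem 5.6, it is therefore only $O(T)$, while the dynamic regret is of order $N$. The results also reverse the ranking suggested by the stability conditions of [12], since on the chain it is gradient descent that stabilizes quickly.

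Our analysis assumes exact losses and holds $\lambda$ fixed as $T$ varies. Its constants are not uniform near the transitions. With finite samples, discounting old data increases the variance that later steps amplify, and the best weighting remains to be found. Another open direction is to determine how the rates change when only some parameters are shared.

## References

[1] Elie Aïdékon. Convergence in law of the minimum of a branching random walk. *Annals of Probability*, 41(3A), 2013.

[2] Ioannis Anagnostides, Rohan Chauhan, Ioannis Panageas, Tuomas Sandholm, and Jingming Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

[3] Maury Bramson. Maximal displacement of branching Brownian motion. *Communications on Pure and Applied Mathematics*, 31(5), 1978.

[4] Ching-An Cheng and Byron Boots. Convergence of value aggregation for imitation learning. *International Conference on Artificial Intelligence and Statistics*, 2018.

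[5] Ching-An Cheng, Jonathan Lee, Ken Goldberg, and Byron Boots. Online learning with continuous variations: Dynamic regret and reductions. *International Conference on Artificial Intelligence and Statistics*, 2020.

[6] Bernard Derrida and Herbert Spohn. Polymers on disordered trees, spin glasses, and traveling waves. *Journal of Statistical Physics*, 51, 1988.

[7] Luc Devroye and Svante Janson. Long and short paths in uniform random recursive dags. *Arkiv för Matematik*, 49, 2011.

[8] Dylan J Foster, Adam Block, and Dipendra Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. In *Advances in Neural Information Processing Systems*, 2024.

[9] François Hamel, James Nolen, Jean-Michel Roquejoffre, and Lenya Ryzhik. A short proof of the logarithmic Bramson correction in Fisher-KPP equations. *Networks and Heterogeneous Media*, 8(1), 2013.

[10] Chi Jin, Zeyuan Allen-Zhu, Sébastien Bubeck, and Michael I Jordan. Is Q-learning provably efficient? In *Advances in Neural Information Processing Systems*, 2018.

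[11] M V Kozlov. On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. *Theory of Probability and Its Applications*, 21(4), 1976.

[12] Jonathan Lee, Michael Laskey, Ajay Kumar Tanwani, and Ken Goldberg. Stability analysis of on-policy imitation learning algorithms using dynamic regret. 2018.

[13] Jonathan N Lee, Michael Laskey, Ajay Kumar Tanwani, Anil Aswani, and Ken Goldberg. Dynamic regret convergence analysis and an adaptive regularization algorithm for on-policy robot imitation learning. arXiv:1811.02184, 2019.

[14] Celestine Mendler-Dünner, Juan C Perdomo, Tijana Zrnic, and Moritz Hardt. Stochastic optimization for performative prediction. In *Advances in Neural Information Processing Systems*, 2020.

[15] Stéphane Ross and J Andrew Bagnell. Efficient reductions for imitation learning. *International Conference on Artificial Intelligence and Statistics*, 2010.

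[16] Stéphane Ross, Geoffrey J Gordon, and J Andrew Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *International Conference on Artificial Intelligence and Statistics*, 2011.

[17] Jibang Wu, Haifeng Xu, and Fan Yao. Multi-agent learning for iterative dominance elimination: Formal barriers and new algorithms. In *Conference on Learning Theory*, 2022.
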